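\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\title{\bfseries Symmetric rendezvous on $K_4$ in fewer than $3.415$ expected steps, and the value of correlated tours on $K_n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two players start at different vertices of $K_n$, have no common labelling, and try to meet quickly using the same randomized strategy. On $K_4$ the Anderson--Weber strategy takes $3.42466$ steps on average. Weber lowered this by $0.00015$ by correlating the players' successive tours, and the best value found since is Du's $3.41617$. We give a strategy that takes fewer than $3.41495$ steps, with a proof that can be checked by hand. For every $n\ge5$ we beat Anderson--Weber by at least $1/(200n)$ steps; the previous explicit bound was of order $n^{-8}$. We also prove that, among strategies that spend each block of $n-1$ steps waiting at the initial location or touring the others, the greatest possible saving tends to an explicit constant, $0.0279\ldots$. Strategies outside this class are known to save order $n$ steps for large $n$, and we do not improve on those.
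\end{abstract}

\section{The Anderson--Weber strategy and its improvements}

Two players are placed at distinct vertices, or locations, of $K_n$. Each has his own random labelling of the locations, and at each of the steps $1,2,\dots$ may visit any one of them. They use the same strategy and randomize independently. Let $T$ be the first step at which they are together, and let $w_n$ be the infimum of $ET$.

Write $N=n-1$. The strategy AW of Anderson and Weber (1990) divides time into blocks of $N$ steps. In each block a player waits at his home, the initial location, with probability $p$. With probability $q=1-p$ he tours the other locations in uniformly random order. Let $a_n$ be its expected meeting time for the best $p$. Then $a_4=(15+\sqrt{681})/12\approx3.42466$, and
\[
\frac{a_n}{n}\to c=\frac12\Bigl(e^{-1}+\sqrt{(1-e^{-1})(3-e^{-1})}\Bigr)\approx0.828885 .
\]

AW is optimal for $n=2$, and for $n=3$ by Weber (2012). Weber (2009) showed that on $K_4$ one can save $0.000147$ steps by making a player's tours dependent. Cembrano, Fischer and Klimm (2026a) let the first location of a third tour depend on those of the two before it. They saved $0.00125$ for $n=4$ and at least $483q^6/(n-1)^8$ for $n\ge5$, which is $0.00086$ when $n=5$. Du (2026) used computer-verified certificates to show that $3.52002<1+\frac34w_4<3.562128$. In our terms his lower bound is $3.3600$ and his strategy takes $3.41617$ steps. Du (2026) and Cembrano, Fischer and Klimm (2026b) also showed that interrupted tours beat AW asymptotically, Du's bound being $\limsup w_n/n\le0.82846$.

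Our first two results improve the bound for $K_4$ and the explicit bound for general $n$.

\begin{theorem}\label{t:four}
$w_4<3.41495$.
\end{theorem}

This saves $66$ times as much as Weber's strategy. Call a strategy a \emph{block strategy} if in every block the player either waits at his initial location or visits each other location once. Any dependence among his decisions and tours is allowed. AW, Weber's strategy and that of Cembrano et al.\ (2026a) are block strategies. Let $b_n\ge w_n$ be the infimum of $ET$ over this class.

\begin{theorem}\label{t:all}
For every $n\ge5$ we have $w_n\le b_n\le a_n-1/(200n)$.
\end{theorem}

Du (2026) proved that $a_n-b_n=o(n)$, so the size of this saving was known only to lie between order $n^{-8}$ and $o(n)$. We find its limit.

\begin{theorem}\label{t:limit}
As $n\to\infty$,
\[
a_n-b_n\to\Gamma=\frac{c+e-2}{2ec\,(2ec-1)^2}=0.0279\ldots .
\]
\end{theorem}

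For sufficiently large $n$, interrupted tours give better upper bounds on $w_n$ than Theorems \ref{t:all} and \ref{t:limit} do.

We first record some facts about AW. Call a block \emph{mixed} if just one player tours, and a \emph{joint tour} if both do. A mixed block always produces a meeting, after $n/2$ steps on average. So players who have not met have made equally many tours. The probability that a joint tour comes before a mixed block, and the expected time spent before a joint tour begins or the players meet, are
\begin{equation}\label{e:alpha}
\rho=\frac{q^2}{1-p^2}=\frac{1-p}{1+p},\qquad
\alpha(\rho)=\frac{Np^2+npq}{1-p^2}=\frac{N}{4\rho}+\frac12-\frac{(N+2)\rho}{4}.
\end{equation}
Let $\sigma_j$ be the probability of no meeting in the first $j$ steps of a joint tour, and put $\sigma=\sigma_N$ and $\tau=\sum_{j=0}^{N-1}\sigma_j$. Then
\begin{equation}\label{e:aw}
a_n=\min_{0<\rho\le1}\bigl\{\alpha(\rho)+\rho(\tau+\sigma a_n)\bigr\}.
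\end{equation}
For $n=4$ we have $\sigma=1/2$ and $\tau=43/18$. Now let $n\ge5$, and let $d_k$ be the proportion of derangements among permutations of $k$ objects. Then $\sigma=d_N+d_{N-1}/N\le1/2$. The Bonferroni inequalities, applied to the $N-1$ locations that both players tour, give
\[
\frac n2<N-\frac{(N-1)^2}{2N}\le\tau\le N-\frac{(N-1)^2}{2N}+\frac{(N-2)^2}{6N}\le\frac{2N}3+\frac38 .
\]
The lower bound shows that the minimum in \eqref{e:aw} is interior, so the terms in $\rho$ and $1/\rho$ are equal there. The upper bound, with the choice $\rho=1/2$, gives $a_n\le17N/18+7/12$. Thus
\begin{equation}\label{e:rho}
a_n\le N+\frac12,\qquad\text{and the optimal }\rho\text{ is }\frac{N}{2a_n-1}\ge\frac12 .
\end{equation}

\section{A faster strategy on $K_4$}

Four locations can be split into two pairs in three ways, which we call \emph{directions}. From any location each direction leads to one other location. Suppose that the players' homes are joined by direction $m$, and that they go from home in directions $d$ and $d'$. They meet exactly when $d,d',m$ are all different. If the directions are named by the elements of $\mathbb Z_3$, this says
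\begin{equation}\label{e:meet}
d\ne d'\quad\text{and}\quad d+d'+m=0 .
\end{equation}

\paragraph{The strategy.}
A player's first tour is uniformly random. He names the directions $0,1,2$ in the order in which that tour uses them. Let $h_1$ be his initial location, and let $h_2,h_3$ be the first two locations of that tour. His later tours come in cycles of three. For each cycle he independently draws a uniform $k\in\mathbb Z_3$ and one of the following seven types, where $\eta=\pm1$.
\[
\begin{array}{c|ccc}
\text{type}&(\varepsilon_1,\varepsilon_2,\varepsilon_3)&(F_1,F_2,F_3)&\text{probability}\\\hline
O&(+,+,+)&(0,0,0)&3/15\\
A_\eta&(+,-,-)&(0,0,\eta)&2/15\text{ each}\\
B_\eta&(-,+,-)&(\eta,0,0)&2/15\text{ each}\\
C_\eta&(-,-,+)&(0,\eta,0)&2/15\text{ each}
\end{array}
\]
Tour $j$ of the cycle has home $h_j$. It visits the locations that lie in directions
\[
k+F_j,\qquad k+F_j+\varepsilon_j,\qquad k+F_j+2\varepsilon_j
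\]
from $h_j$, in that order. In each block in which tour $j$ is next due, he waits at $h_j$ with probability $p_j$ and otherwise makes the tour. Before his first tour he waits at $h_1$ with probability $p_0$. We take $p_j=(1-\rho_j)/(1+\rho_j)$, with
\[
(\rho_0,\rho_1,\rho_2,\rho_3)=(0.515,\ 0.52,\ 0.54,\ 0.55).
\]
The two players were at their respective locations $h_j$ at the same time without meeting. Their homes are therefore always distinct, and a mixed block still guarantees a meeting.

\paragraph{Two cases.}
We use player I's names for the directions, and primes for player II's choices. Suppose that II's direction $x$ is $L(x)$, and that the homes $h_j,h_j'$ are joined by direction $m_j$. Of the $18$ equally likely pairs $(L,m_1)$, condition \eqref{e:meet} leaves nine for which the first joint tour fails.

\emph{Case 1} (three pairs). $L$ is the identity. Then $m_1=m_2=m_3$.

\emph{Case 2} (six pairs). $L(x)=2a-x$ and $m_1=m\ne a$. With $\bar m=2a-m$, the vector $(m_1,m_2,m_3)$ is $(m,m,\bar m)$, $(m,\bar m,m)$ or $(m,\bar m,\bar m)$ for $a=0,1,2$ respectively. So, up to an additive constant, it is uniform on the six vectors $\pm(1,0,0)$, $\pm(0,1,0)$, $\pm(0,0,1)$.

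Let $x,x'$ be the players' first directions in tour $j$, and put $D_j=x-x'$ and $S_j=x+x'+m_j$. Given the types and $(L,m_1)$, the pair $(D_j,S_j)$ is uniform on $\mathbb Z_3^2$. Call the tours \emph{parallel} if $\varepsilon_j=\varepsilon_j'$ in Case 1, or $\varepsilon_j\ne\varepsilon'_j$ in Case 2. Otherwise call them \emph{opposed}. In parallel tours $d-d'$ is constant, and in opposed tours $d+d'$ is constant. Hence \eqref{e:meet} gives the following.
\begin{enumerate}
\item Parallel tours fail if $D_j=0$. Otherwise they meet at step $1$, $2$ or $3$ according as $\varepsilon_jS_j=0$, $1$ or $2$.
\item Opposed tours fail if $S_j\neq0$. Otherwise they meet at step $1$ if $D_j\ne0$, and at step $2$ if $D_j=0$.
\end{enumerate}
Fix $j$ and write $G_i=F_i-F_j$, $G_i'=F'_i-F'_j$ and $\mu_i=m_i-m_j$. In terms of $(D_j,S_j)$, the condition for tour $i$ of the cycle to fail is
\begin{equation}\label{e:fail}
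\begin{array}{c|cc}
&\varepsilon_i=\varepsilon_i'&\varepsilon_i\ne\varepsilon_i'\\\hline
\text{Case 1}&D_j+G_i-G_i'=0&S_j+G_i+G_i'\ne0\\
\text{Case 2}&S_j+G_i-G_i'+\mu_i\ne0&D_j+G_i+G_i'=0 .
\end{array}
\end{equation}
Negating $F,F',\mu,D_j,S_j$ preserves these conditions and all probabilities. So in parallel tours we may count each meeting at step $2$ or $3$ as taking $5/2$ steps. The law of the type is also invariant under cyclic shifts of the three coordinates. The probability that a whole cycle fails is therefore the same for all six vectors of Case 2, and they remain equally likely at the start of every cycle.

\paragraph{One cycle of joint tours.}
For a fixed pair of types there are $9$ equally likely configurations in Case 1, and $6\times9=54$ in Case 2. Table \ref{tab} lists the values of $(D_j,S_j)$ over the configurations that satisfy \eqref{e:fail} for all $i<j$. Here $*$ denotes one nonzero element, $U=\{0,1,2\}$, and exponents are multiplicities. Column $u$ counts the configurations in which tour $j$ also fails. Column $t$ sums the meeting times, within tour $j$, of the others. Pairs of types are taken in either order, an omitted subscript is arbitrary, and the weight is $225$ times the probability.

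\begin{table}[ht]
\[
\small
\begin{array}{c|l|r|c|crr|crr}
&&&&\multicolumn{3}{c|}{\text{Case 1}}&\multicolumn{3}{c}{\text{Case 2}}\\
j&\text{types}&\text{weight}&\varepsilon_j\varepsilon_j'&(D_j,S_j)&u&t&(D_j,S_j)&u&t\\\hline
1&\varepsilon_1=\varepsilon_1'&113&+&U\times U&3&12&U\times U^6&36&24\\
&\varepsilon_1\ne\varepsilon_1'&112&-&U\times U&6&4&U\times U^6&18&72\\\hline
2&OO,AA,B_\eta B_\eta,C_\eta C_\eta&41&+&0\times U&3&0&U\times U^4&24&16\\
&B_\eta B_{-\eta},C_\eta C_{-\eta}&16&+&{*}\times U&0&6&U\times U^4&24&16\\
&OA,B_\eta C_{-\eta}&40&-&0\times U&2&2&U\times U^4&12&48\\
&B_\eta C_\eta&16&-&{*}\times U&2&1&U\times U^4&12&48\\
&OB,AC&56&+&U\times\{0,*\}&2&7&{*}\times U^6&12&6\\
&OC,AB&56&-&U\times\{0,*\}&3&4&{*}\times U^6&0&36\\\hline
3&\text{identical}&33&+&0\times U&3&0&U\times\{0^2,*^6\}&18&8\\
&A_\eta A_{-\eta}&8&+&{*}\times U&0&6&U\times\{0^3,*^5\}&15&12\\
&B_\eta B_{-\eta},C_\eta C_{-\eta}&16&+&\text{none}&0&0&U\times\{0^3,*^5\}&15&12\\
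&OA,BC,A_\eta C_\eta&72&-&{*}\times\{0,*\}&1&1&{*}\times U^4&0&24\\
&OB,A_\eta C_{-\eta}&40&-&0\times\{0,*\}&1&2&{*}\times U^4&0&24\\
&OC,A_\eta B_\eta&40&+&U\times{*}&1&5&\text{none}&0&0\\
&A_\eta B_{-\eta}&16&+&U\times0&1&2&\text{none}&0&0
\end{array}
\]
\caption{The three joint tours of a cycle.}\label{tab}
\end{table}

Every entry is read off from \eqref{e:fail}. For example, take $j=3$, types $A_1A_{-1}$ and Case 2. Then $(G_1-G_1',G_2-G_2')=(1,1)$, and $(\mu_1,\mu_2)$ runs through $\pm(1,1)$, $\pm(1,0)$, $\pm(0,1)$. The sums are $(2,2)$, $(0,0)$, $(2,1)$, $(0,1)$, $(1,2)$, $(1,0)$. They allow $S_3$ in $\{0,2\}$, $\{1,2\}$, $\{0\}$, $\{1\}$, $\{0\}$, $\{1\}$ respectively, with $D_3$ free. The tours are opposed, so $u=5\cdot3=15$ and $t=3(2+1+1)=12$.

Let $u_j,t_j$ be the weighted column sums for tour $j$, and let $u_0$ be the total initial weight. They are
\[
\begin{array}{c|rrrr|rrr}
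&u_0&u_1&u_2&u_3&t_1&t_2&t_3\\\hline
\text{Case 1}&2025&1011&515&267&1804&808&432\\
\text{Case 2}&12150&6084&2712&954&10776&5952&3240
\end{array}
\]

\paragraph{Mixed blocks.}
If I makes tour $j$ while II waits, they meet at the first step exactly when $S_j+D_j=0$. With the roles reversed the condition is $S_j-D_j=0$. Otherwise the mean time is $5/2$, by the negation symmetry. In any entry of the table that has $U$, or copies of $U$, as a factor, each condition holds for one third of the configurations. The only other nonempty entries are the two in Case 1 with $j=3$ and $\varepsilon_3\varepsilon_3'=-1$. Their configurations have total weight $2(72+40)=224$. Averaged over the two assignments of roles, those that meet at once have weight $72/2+40=76>224/3$. So in either case a mixed block takes at most $2$ steps on average, and $\alpha$ in \eqref{e:alpha} remains valid as an upper bound.

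\paragraph{The expected meeting time.}
In each case the process renews after a cycle. The expected time remaining at the start of a cycle is thus at most
\[
\frac{\sum_{j=1}^3\rho_1\cdots\rho_{j-1}\bigl[\alpha(\rho_j)u_{j-1}+\rho_j(3u_j+t_j)\bigr]}{u_0-\rho_1\rho_2\rho_3u_3}.
\]
Here $\alpha(\rho_1)=84/65$, $\alpha(\rho_2)=437/360$ and $\alpha(\rho_3)=207/176$. In the two cases the ratio is at most
\[
\frac{6791.56}{1983.764}<3.42358\qquad\text{and}\qquad\frac{40430.43}{12002.664}<3.36846 .
\]
Finally $\alpha(\rho_0)<1.312561$, so
\[
ET<1.312561+0.515\left(\frac{43}{18}+\frac{3.42358}{6}+\frac{3.36846}{3}\right)<3.41495 .
\]
This proves Theorem \ref{t:four}.\qed

\section{A strategy that saves $1/(200n)$ on $K_n$}

Let $n\ge5$ and $a=a_n$. Like Cembrano et al.\ (2026a), we change only the first location of a third tour, and we use the derangement graph in the analysis. Our rule draws on the whole of the two earlier tours.

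\begin{quote}
Follow AW with the optimal $p$, with one exception. If some locations had the same position in your first two tours, start your third tour at a uniformly chosen one of them, and visit the rest in uniformly random order.
\end{quote}

Describe each player's tours using the same $N$ symbols: the $N-1$ locations that are nobody's home, and $\star$ for the other player's home. A tour is a bijection $s$ from symbols to positions. For a permutation $g$ of the symbols, let $\kappa(g)=1$ if $g$ has no fixed point except possibly $\star$, and $\kappa(g)=0$ otherwise. Tours $s,s'$ fail to meet exactly when $\kappa(s^{-1}s')=1$. Write $1/N+\nu_u(s_1^{-1}s_2)$ for the probability that the third tour starts at $u$, given the first two. Then $\sum_u\nu_u=0$ and, by symmetry, $E\nu_u=0$. Put
\[
Q_u=E\bigl[\nu_u(s_1^{-1}s_2)\,\kappa(s_2^{-1}s_2')\,\nu_u(s_2'^{-1}s_1')\,\kappa(s_1'^{-1}s_1)\bigr],
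\]
where the four tours are independent and uniform.

Every tour fails against a uniform tour with probability $\sigma$. So, given that two joint tours fail, each player's third tour is still uniform, and a mixed block costs what it does under AW. For the same reason, the probability that two joint tours fail and both third tours start at $u$ is $\sigma^2/N^2+Q_u$.

Let $P_r(j)$ be the probability that random orderings of two $(N-1)$-sets with $r$ common elements agree in none of the first $j$ positions. Put
\[
V_r=\sum_{j=0}^{N-2}P_r(j)+aP_r(N-1),\qquad V=V_{N-3},\qquad \delta=V_{N-1}-2V_{N-2}+V_{N-3}.
\]
Suppose the third tours start at $u,u'$. The expected number of further steps is $0$ if $u=u'\ne\star$. Otherwise it is $V_{N-3}$, $V_{N-2}$ or $V_{N-1}$ according as none, one or both of $u,u'$ are $\star$. Since the marginal laws of $u$ and $u'$ are as under AW,
\begin{equation}\label{e:gain}
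a-ET=\rho^3\Bigl(V\sum_{u\ne\star}Q_u-\delta Q_\star\Bigr).
\end{equation}

We have $P_{N-3}(j)\ge1-j(N-3)/(N-1)^2$ and $P_{N-3}(N-1)\ge d_{N-1}\ge1/3$. Hence $V\ge N/2+2/3+a/3$. The product of this bound with $(N/(2a-1))^3$ decreases in $a$, so \eqref{e:rho} gives
\begin{equation}\label{e:V}
\rho^3V\ge5n/48 .
\end{equation}
By inclusion and exclusion, $P_{r+2}(j)-2P_{r+1}(j)+P_r(j)$ is the probability that two specified common elements give agreements in the first $j$ positions and $r$ others do not. This is at most $j(j-1)/((N-1)(N-2))^2$. Therefore
\begin{equation}\label{e:delta}
0\le\delta\le\frac{(N-3)/3+a}{(N-1)(N-2)}\le\frac{3V}{(N-1)(N-2)} .
\end{equation}
When $N=4$ only $j=2$ contributes, and $\delta=1/18\le V/48$.

To estimate $Q_u$, let $R_\lambda$ be the real orthogonal irreducible representation of the symmetric group indexed by the partition $\lambda$ of $N$. Write $\hat f(\lambda)=E[f(g)R_\lambda(g)]$. The functions $\kappa,\nu_u$ are invariant under inversion, so their transforms are symmetric. Fourier inversion gives
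\begin{equation}\label{e:fourier}
Q_u=\sum_\lambda(\dim R_\lambda)\,\tr\bigl[(\hat\nu_u(\lambda)\hat\kappa(\lambda))^2\bigr].
\end{equation}
The sum of all derangements acts in $R_\lambda$ as a scalar $\eta_\lambda$, an eigenvalue of the derangement graph. We use two published facts.
\begin{enumerate}
\item (Ku and Wong, 2013.) Let $\lambda$ have $r$ rows. Let $\lambda^c$ and $\lambda^l$ be obtained by deleting its first column and its last row, respectively. Then $\eta_\lambda=(-1)^{r-1}\lambda_r\eta_{\lambda^c}+(-1)^{\lambda_r}\eta_{\lambda^l}$, with $\eta_\emptyset=1$.
\item For $k\ge4$, every partition $\lambda\ne(k)$ of $k$ has $|\eta_\lambda|\le k!\,d_k/(k-1)$. Indeed, the least eigenvalue is $\eta_{(k-1,1)}=-k!\,d_k/(k-1)$ (Renteln, 2007), and the second largest is $(k-1)!\,d_{k-2}/(k-3)$ (Deng and Zhang, 2011).
\end{enumerate}

\begin{lemma}\label{l:pos}
Every term of \eqref{e:fourier} is nonnegative.
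\end{lemma}
\begin{proof}
The function $\kappa$ is the indicator of the derangements of all symbols plus that of the derangements of the symbols other than $\star$. By the branching rule, the eigenvalues of $N!\,\hat\kappa(\lambda)$ are $\eta_\lambda+\eta_{\lambda^-}$, where $\lambda^-$ is $\lambda$ with one box removed.

Put $f(\lambda)=(-1)^{|\lambda|-\lambda_1}\eta_\lambda$. This is nonnegative for partitions with at most one row. For $r\ge2$ we have $f(\lambda)=\lambda_rf(\lambda^c)+f(\lambda^l)$, so $f\ge0$ always. Removing a box from a row other than the first cannot increase $f$. If that row has length one, this holds because $\lambda^-=\lambda^l$. Otherwise it follows by induction, comparing the recurrences for $\lambda$ and $\lambda^-$ term by term.

Now $(-1)^{N-\lambda_1}(\eta_\lambda+\eta_{\lambda^-})$ is $f(\lambda)+f(\lambda^-)$ if the box is in the first row, and $f(\lambda)-f(\lambda^-)$ if not. Both are nonnegative. So the eigenvalues $\kappa_i$ of $\hat\kappa(\lambda)$ have a common sign. In an orthonormal eigenbasis the trace in \eqref{e:fourier} is $\sum_{i,j}\kappa_i\kappa_j(\hat\nu_u)_{ij}^2\ge0$.
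\end{proof}

For $u\ne\star$ we keep only $\lambda=(N-1,1)$, realized on the vectors in $\mathbb R^N$ with sum zero. Let $v_u$ be the unit vector along the projection of the $u$th coordinate vector. Then $\hat\kappa$ acts on $v_\star^\perp$ as $-\beta$, where
\[
\beta=\frac{d_N}{N-1}+\frac{d_{N-1}}{N(N-2)},
\]
and on $v_\star$ as $-d_{N-2}/(N(N-1))\in[-\beta,0]$.

The matrix $\hat\nu_u$ commutes with the stabilizer of $u$. It has trace zero, since these matrices are conjugate and sum to zero. It therefore acts as a scalar $\gamma$ on $v_u$ and as $-\gamma/(N-2)$ on $v_u^\perp$. Its $(u,u)$ entry is
\[
\gamma\Bigl(1-\frac1N\Bigr)=E\bigl[\nu_u(g)1_{\{g(u)=u\}}\bigr]=\frac{1-d_N}{N}-\frac1{N^2},
\]
so $\gamma=(1-d_N-1/N)/(N-1)$. As $\langle v_u,v_\star\rangle=-1/(N-1)$, the compression of $\hat\nu_u$ to $v_\star^\perp$ has squared Frobenius norm $\theta_N\gamma^2$, where
\[
\theta_N=\Bigl(1-\frac1{(N-1)(N-2)}\Bigr)^2+\frac{N-3}{(N-2)^2}.
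\]
Here $\theta_4=17/18$ and $\theta_N\ge1$ for $N\ge5$. Lemma \ref{l:pos} and the last formula of its proof give
\begin{equation}\label{e:Q}
\sum_{u\ne\star}Q_u\ge\theta_N\beta^2(1-d_N-1/N)^2 .
\end{equation}

It remains to bound $Q_\star$. Since $\sum_u\nu_u^2\le1-1/N$, we have $E\nu_\star^2\le(N-1)/N^2$. For $N\ge5$, fact 2 for $k=N$ and $k=N-1$, with the eigenvalue on $v_\star$ found above, shows that $\|\hat\kappa(\lambda)\|\le\beta$ whenever $\lambda\ne(N)$. Parseval's identity then gives $Q_\star\le\beta^2(N-1)/N^2$. Also $d_N\le0.37$ and $d_N,d_{N-1}\ge11/30$, so $\beta\ge\frac{11}{30}N/(N-1)^2$. From \eqref{e:gain}, \eqref{e:V}, \eqref{e:delta} and \eqref{e:Q},
\[
a-ET\ge\frac{5n}{48}\Bigl(\frac{11}{30}\Bigr)^2\frac{(0.63N-1)^2-3/(N-2)}{(N-1)^4}
\ge\frac{5n}{48}\Bigl(\frac{11}{30}\Bigr)^2\frac{0.36(N-2)^2}{(N-1)^4}>\frac1{200n},
\]
where the last step uses $n(N-2)\ge(N-1)^2$. For $N=4$ we use $\beta=1/6$ and the trivial bound $\|\hat\kappa(\lambda)\|\le\sigma=11/24$, and obtain
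\[
a-ET\ge\frac{25}{48}\left(\frac{17}{4608}-\frac1{48}\Bigl(\frac{11}{24}\Bigr)^2\frac3{16}\right)>\frac1{1000}.
\]
This proves Theorem \ref{t:all}.\qed

\section{The best block strategies for large $n$}

Let each player draw his whole itinerary in advance, using labels $0,\dots,N$, with $0$ for home. The labellings are related by a uniform permutation $\pi$, conditioned on $\pi(0)\ne0$. A step at which the players visit $u$ and $v$ tests whether $\pi(u)=v$. Call a step of a joint tour a \emph{repeat} if its pair $(u,v)$ has been tested before. Under AW the $k$th joint tour contains $k-1$ repeats on average. We shall see that this can be cut to one for every $k\ge2$, and that nothing better is possible.

We need the probability of not meeting to second order. Its leading term was used by Dani et al.\ (2016) and Du (2026). The refinement below is of a kind familiar from the enumeration of Latin rectangles (Godsil and McKay, 1990), and we prove it by a standard switching argument. Put $M=\lceil10\log n\rceil$.

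\begin{lemma}\label{l:rep}
Fix two itineraries. Suppose that by some time they have had no mixed block, $k\le M$ complete joint tours, and $j<N$ steps of another, with $R$ repeats in all. Put $x=j/N$ and $\epsilon=(M^4+MR)/n^2$. The probability that the players have not met is
\[
\sigma^k\sigma_j\exp\Bigl\{\frac1n\Bigl(R-\binom k2-kx\Bigr)+O(\epsilon)\Bigr\}.
\]
If a mixed block comes next, its conditional expected duration is $\frac n2e^{O(\epsilon)}$. The implied constants are absolute.
\end{lemma}
\begin{proof}
Let $G$ be a bipartite graph of tested pairs, with degrees $d(\cdot)\le M+1$, and condition on $\pi$ avoiding $G$. For $(u,v)\notin G$ let $p_{uv}=P(\pi(u)=v)$. If $\pi(u)=v$, exchange the values of $\pi$ at $u$ and $y$. The result avoids $G$ for $n-d(u)-d(v)+Z$ choices of $y$, including $y=u$, where $Z$ counts the $y$ with both $(y,v)$ and $(u,\pi(y))$ in $G$. A permutation $\pi'$ avoiding $G$ arises in this way once if $(\pi'^{-1}(v),\pi'(u))\notin G$, and otherwise not at all. Thus
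\[
p_{uv}\bigl(n-d(u)-d(v)+E[Z\mid\pi(u)=v]\bigr)=1-\sum_{(y,z)\in G}P(\pi(y)=v,\ \pi(u)=z).
\]
In particular $p_{uv}=O(1/n)$. Conditioning on one value of $\pi$ leaves a problem of the same kind on $n-1$ labels. So the expectation is $O(M^2/n)$, the sum is $O(M/n)$, and $p_{uv}=(1+O(M/n))/n$. It follows that each term of the sum is $(1+O(M/n))/n^2$, apart from $O(M^2)$ terms that vanish. Hence
\begin{equation}\label{e:haz}
p_{uv}=\frac1n+\frac{d(u)+d(v)}{n^2}-\frac{|G|}{n^3}+O\Bigl(\frac{M^2}{n^3}\Bigr).
\end{equation}

Start with $G=\{(0,0)\}$ and add the $t=kN+j-R$ distinct tested pairs one at a time. Summing $-\log(1-p_{uv})$ shows that minus the logarithm of the required probability is
\[
\frac tn+\frac1{n^2}\Bigl(\frac t2+\sum_v\binom{d(v)}2\Bigr)-\frac{t^2}{2n^3}+O\Bigl(\frac{M^3}{n^2}\Bigr).
\]
The sum is over both sides of the final graph and equals $2N\binom k2+2jk+O(MR)$. So the expression is
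\[
\frac1n\Bigl(kN+j-R+\binom k2+kx+\frac{x-x^2}2\Bigr)+O\Bigl(\frac{M^3+MR}{n^2}\Bigr).
\]
The special cases with $(k,j)$ replaced by $(0,j)$ and $(1,0)$ evaluate $\sigma_j$ and $\sigma$, and the first claim follows. For the second, suppose that I tours. The numbers $p_{u0}$ sum to one, and the nonnegative deficits $k-d(u)$, $u\ne0$, sum to $R$. So \eqref{e:haz} gives $\sum_{u\ne0}|p_{u0}-1/N|=O(\epsilon)$, as required.
\end{proof}

Put $\bar R(k,x)=\max\{k-1+x,0\}$ and $g(k,x)=\binom k2+kx-\bar R(k,x)$. Thus $g(0,x)=0$, and $g(k,x)=\binom{k-1}2+(k-1)x$ for $k\ge1$. From now on $\rho$ is optimal for AW and $p_n$ is the corresponding waiting probability. Define
\[
\Gamma_{n,k}=\frac{(\rho\sigma)^k}{n}\Bigl(\alpha(\rho)g(k,0)+\rho\sum_{j=0}^{N-1}\sigma_j\,g(k,j/N)\Bigr).
\]
By \eqref{e:rho}, $\rho\sigma\to z=1/(2ec)$. By \eqref{e:aw}, $(\alpha(\rho)+\rho\tau)/n\to c(1-z)$. Also $\sigma_j=e^{-j/N}+o(1)$ uniformly, and $\int_0^1xe^{-x}dx=1-2/e$. Therefore
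\begin{equation}\label{e:Gamma}
\sum_{k\ge0}\lim_{n\to\infty}\Gamma_{n,k}
=\sum_{k\ge1}z^k\Bigl[c(1-z)\binom{k-1}2+(e-2)z(k-1)\Bigr]
=\frac{(c+e-2)z^3}{(1-z)^2}=\Gamma .
\end{equation}

\paragraph{Strategies that approach a saving of $\Gamma$.}
Fix integers $L,L'\ge2$. The maximum number of mutually orthogonal Latin squares of order $N$ tends to infinity with $N$ (Chowla, Erd\H os and Straus, 1960). So for large $N$ there is a set of $N^2$ points with $L+L'$ partitions into $N$ lines of $N$ points, such that lines from different partitions share exactly one point.

A player picks uniformly one of the $L'N$ lines of the last $L'$ partitions, and identifies its points with his labels $1,\dots,N$. At step $j$ of his $k$th tour, for $k\le L$, he visits the point where his line meets line $j$ of partition $k$. His later tours, and all his decisions to wait, are as in AW.

Two distinct points lie together on at most one line. In the first $L$ joint tours, therefore, a repeat can only pair a point with itself. If the players' lines are disjoint there are no repeats. If they come from different partitions, their common point is uniformly distributed, so $R\le L$ and $ER=\bar R(k,x)$. They coincide with probability $1/(L'N)$. By Lemma \ref{l:rep}, the probability $\phi_{k,j}$ that $kN+j\le LN$ steps of joint touring all fail satisfies
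\[
\phi_{k,j}\le\sigma^k\sigma_j\Bigl(1-\frac{g(k,j/N)}n\Bigr)+\frac1{L'N}+o\Bigl(\frac1n\Bigr).
\]
Overall $ER\le2L$, so the error in the duration of a mixed block has mean $o(1)$. Hence
\[
ET=\sum_{k<L}\rho^k\Bigl(\alpha(\rho)\phi_{k,0}+\rho\sum_{j<N}\phi_{k,j}\Bigr)+\rho^La_n\phi_{L,0}+o(1).
\]
The coefficients sum to $O(n)$, and replacing $\phi_{k,j}$ by $\sigma^k\sigma_j$ turns the main expression into $a_n$. Thus
\[
a_n-b_n\ge\sum_{k<L}\Gamma_{n,k}-O(1/L')-o(1).
\]
Letting $n$, then $L'$, then $L$ tend to infinity gives $\liminf(a_n-b_n)\ge\Gamma$.

\paragraph{No block strategy saves more.}
Take any block strategy. Let $r,r'\in\{\mathrm W,\mathrm T\}^M$ record the players' decisions to wait or tour in the first $M$ blocks. Split $\min\{T,MN\}$ into terms: one for each step before the first mixed block, and one for that block as a whole. Suppose term $i$ is preceded by $k$ joint tours and $j$ further steps of joint touring, containing $R_i$ repeats. Give it weight $\omega_i=\sigma^k\sigma_j$ if it is a step, and $\omega_i=\sigma^kn/2$ if it is the mixed block. Put $\bar R_i=\bar R(k,j/N)$ and $g_i=g(k,j/N)$. The quantities
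\[
H=\sum_i\omega_i\le Mn,\qquad J=\frac1n\sum_i\omega_ig_i\le M^3
\]
depend only on $r,r'$. Lemma \ref{l:rep} and $e^y\ge1+y$ give, uniformly over strategies,
\begin{equation}\label{e:low}
ET\ge EH-EJ+\frac{1-O(M/n)}n\,E\sum_i\omega_i(R_i-\bar R_i)-o(1).
\end{equation}

We claim that the last expectation is nonnegative. Fix a word $h$ of length at most $M$ that ends in T and contains an earlier T, and fix a step $s$ of its last block. Let $\Omega_{h,s}(r,r')$ be the total weight of the terms after step $s$ if both $r$ and $r'$ begin with $h$, and zero otherwise. This is a positive semidefinite kernel. Indeed, the rest of the current block contributes a nonnegative constant. Each word $h'$ of length less than $M$ that begins with $h$ contributes a nonnegative multiple of
\[
\begin{pmatrix}N&n/2\\n/2&\tau\end{pmatrix}\succeq0,
\]
applied to the indicators of the prefixes $h'\mathrm W$ and $h'\mathrm T$.

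Let $\xi_l$ indicate that a player's location at step $s$ was in position $l$ of his first tour. When both decision sequences begin with $h$, we have $\sum_l\xi_l=\sum_l\xi'_l=1$, and $\sum_l\xi_l\xi_l'$ indicates that step $s$ repeats a pair from the first joint tour. Counting only these repeats gives
\[
\sum_i\omega_i(R_i-\bar R_i)\ge\sum_{h,s}\Omega_{h,s}\Bigl(\sum_l\xi_l\xi_l'-\frac1N\Bigr)
=\sum_{h,s,l}\Omega_{h,s}\Bigl(\xi_l-\frac1N\Bigr)\Bigl(\xi'_l-\frac1N\Bigr).
\]
Each summand on the right has nonnegative mean, because the itineraries are independent and identically distributed. This proves the claim, and so \eqref{e:low} gives $ET\ge EH-EJ-o(1)$.

It remains to deal with dependence among the decisions to wait. For a word $h$ containing $k$ letters T, put $y_h=P(r\text{ begins with }h)^2\sigma^k$. Let $p_h=1-q_h$ be the conditional probability that W comes next. Then
\[
EH=\sum_{|h|<M}y_h(Np_h^2+np_hq_h+\tau q_h^2),\qquad y_{h\mathrm W}+y_{h\mathrm T}=y_h(p_h^2+\sigma q_h^2).
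\]
Since $p_n$ is an interior optimum for AW, we can complete the square, as Cembrano et al.\ (2026b) do in the limit:
\[
Np^2+npq+\tau q^2+a_n(p^2+\sigma q^2)-a_n=\Lambda(p-p_n)^2,\qquad\Lambda=\tau-1+(1+\sigma)a_n .
\]
Put $Y_l=\sum_{|h|=l}y_h$ and $\Delta=\sum_{|h|<M}y_h(p_h-p_n)^2$. Summing over $h$ and telescoping gives $EH=a_n-a_nY_M+\Lambda\Delta$.

Since $\sigma\le1/2$ and $p_n\le1/3$, we have $p^2+\sigma q^2\le\frac34+\frac32(p-p_n)^2$; check $p\le3/4$ and $p>3/4$ separately. Hence $Y_l\le(3/4)^l+\frac32\Delta$ for $l\le M$. Moreover
\[
(\Lambda-\tfrac32a_n)/n\to1-e^{-1}+(e^{-1}-\tfrac12)c>\tfrac12 .
\]
So for large $n$,
\[
ET\ge a_n+\tfrac12n\Delta-EJ-o(1).
\]
If $\Delta\ge2M^3/n$, this is at least $a_n-o(1)$. Consider instead a sequence of strategies with $\Delta<2M^3/n$. Induction on the length of $h$ shows that $p_h-p_n\to0$ for each fixed $h$. Block $l+1$ contributes at most $l^2Y_l$ to $EJ$, so the blocks after the first $l_0$ contribute at most $\sum_{l\ge l_0}l^2(3/4)^l+o(1)$. Thus $EJ$ has the same limit as it has for independent decisions with probability $p_n$, and by \eqref{e:Gamma} that limit is $\Gamma$. In either case $ET\ge a_n-\Gamma-o(1)$. This proves Theorem \ref{t:limit}.\qed

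\medskip
The strategy of Section 2 changes its home, so it is not a block strategy in the sense of Theorem \ref{t:limit}. Its probabilities were chosen to keep the arithmetic short, and we do not claim that it is optimal. With Du's lower bound, we now have $3.3600<w_4<3.41495$.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

E.~J. Anderson and R.~R. Weber (1990). The rendezvous problem on discrete locations. \emph{J. Appl. Probab.} 27, 839--851.

J. Cembrano, F. Fischer and M. Klimm (2026a). Faster symmetric rendezvous I: finitely many locations. arXiv:2604.02058.

J. Cembrano, F. Fischer and M. Klimm (2026b). Faster symmetric rendezvous II: asymptotics. arXiv:2612.13935.

S. Chowla, P. Erd\H os and E.~G. Straus (1960). On the maximal number of pairwise orthogonal Latin squares of a given order. \emph{Canad. J. Math.} 12, 204--208.

V. Dani, T.~P. Hayes, C. Moore and A. Russell (2016). Codes, lower bounds, and phase transitions in the symmetric rendezvous problem. \emph{Random Structures Algorithms} 49, 742--765.

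Y.-P. Deng and X.-D. Zhang (2011). A note on eigenvalues of the derangement graph. \emph{Ars Combin.} 101, 289--299.

D. Du (2026). Anderson--Weber is not asymptotically optimal for symmetric rendezvous on complete graphs. arXiv:2612.11388.

C.~D. Godsil and B.~D. McKay (1990). Asymptotic enumeration of Latin rectangles. \emph{J. Combin. Theory Ser. B} 48, 19--44.

C.~Y. Ku and K.~B. Wong (2013). Solving the Ku--Wales conjecture on the eigenvalues of the derangement graph. \emph{European J. Combin.} 34, 941--956.

P. Renteln (2007). On the spectrum of the derangement graph. \emph{Electron. J. Combin.} 14, R82.

R. Weber (2009). The Anderson--Weber strategy is not optimal for symmetric rendezvous search on $K_4$. arXiv:0912.0670.

R. Weber (2012). Optimal symmetric rendezvous search on three locations. \emph{Math. Oper. Res.} 37, 111--122.

\endgroup
\end{document}
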